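# Compositional Abstraction of Incrementally Stable Continuous-Time Networks without Small Gains or Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mallik, Schmuck, Soudjani and Majumdar showed that a continuous-time network is approximately bisimilar to a composition of finite local models if its components are incrementally input-to-state stable, are weakly interconnected, and satisfy a small-gain condition. With linear gains, their theorem needs a sampling period $\tau=O(\varepsilon)$ and of order $\varepsilon^{-2n}$ states per $n$-dimensional component to reach precision $\varepsilon$.

We consider locally Lipschitz networks with bounded in-degree and bounded trajectories, and let the local models interact for $K$ rounds per sampling period. For every $\tau$ we construct local models whose composition reaches every precision if and only if the network as a whole is incrementally stable. If the stability is exponential and the vector fields are smooth, $\varepsilon^{-n-o(1)}$ states per component suffice, round counter included. The exponent $n$ is optimal. With only $p$ derivatives, the best worst-case exponent of a componentwise construction is $n+\Theta(1/p)$ for fixed $n$. A second construction needs only exponential stability and a Lipschitz bound $L$. It has precision $O((L\tau)^{K+1}/(K+1)!)$ once $\tau$ is small or $K$ is large, which is optimal in the worst case up to the value of $L$. In particular, a single round gives precision $O(\tau^2)$ in place of $O(\tau)$.

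## I. Introduction

An approximately bisimilar finite model turns controller synthesis for a continuous system into a game on a finite graph [2]. Such models grow exponentially with the dimension. For a network, one therefore wants to abstract each component separately and connect the results.

In continuous time, the neighbors of a component keep moving between sampling instants. Mallik et al. [1] treat this motion as a disturbance. Their main result [1, Thms. 2 and 3, Cor. 2] yields a bisimilar composition when every component is incrementally input-to-state stable, the interconnection is weak, and a small-gain inequality holds. With linear comparison functions, their condition on the grid radius $\eta$ implies

$$\eta\le c_1\tau\,(c_2\varepsilon-\psi\tau),$$

where $\psi>0$ measures the speed of the neighbors. Hence $\tau=O(\varepsilon)$ and $\eta=O(\varepsilon^2)$. At a prescribed sampling period the precision has a floor. When the period may shrink, a component of dimension $n$ receives of order $\varepsilon^{-2n}$ states.

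We remove the small-gain condition, the stability of individual components and the restriction on $\tau$. For smooth, exponentially stable networks we also halve the exponent. A local model still reads only the states of its neighbors, but it may do so in several rounds per period. These rounds belong to the model and do not require the plant to be sampled faster.

### Outline and Contributions

*Part I* (Sec. II–III) defines networks of finite models and the relation we require. It shows that the product relations used in [1] cannot handle all stable networks.

*Part II* (Sec. IV–VII) contains the main results. They concern networks with bounded in-degree and bounded trajectories whose vector fields are locally Lipschitz, uniformly over the components.

1. For any $\tau$, the models of Sec. V reach every precision exactly when the network is incrementally stable (Thm. 2).
2. Under exponential incremental stability and with $p$ derivatives, a local model has $O(\varepsilon^{-n-(n+1)/p})$ states, round counter included. For analytic networks the bound is $\varepsilon^{-n}e^{O(\sqrt{\ln(1/\varepsilon)})}$ (Thm. 3).
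3. Under exponential incremental stability alone, $K$ rounds give precision $O((L\tau)^{K+1}/(K+1)!)$ if $\tau$ is small or $K$ is large (Thm. 4). This construction generally uses more states.
4. The exponent $n$ and the dependence on $K$ are optimal in the worst case (Thm. 5). With $p$ derivatives, componentwise constructions need an exponent of at least $n+1/(2p)$ (Thm. 6). These lower bounds concern models in which each component rounds its own input.

The constants depend on regularity and stability bounds, and not otherwise on the number of components, which may be infinite.

*Part III* (Sec. VIII–IX) treats decentralized controllers and a ring with arbitrarily strong coupling.

### Related Work

Most later work on compositional abstraction with guaranteed precision is in discrete time. It uses nonlinear small-gain conditions [3], their extension to infinite networks [4], dissipativity [5], relaxed small-gain conditions [6], approximate composition [7], [8], or data-driven conditions [9]. These are sufficient conditions, and motion between samples does not arise there. The continuous-time construction in [10] keeps a small-gain condition and a bound on the variation of the neighbors over a period.

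Unlike [1], [3], we assume Lipschitz continuity in all arguments of the vector field. Our stability hypothesis concerns the whole network. It may be certified by small gains, dissipativity or any other method.

Sound abstractions can be composed without stability [11]. Liu [12] constructs monolithic abstractions that lie between a system and a small perturbation of it. Thm. 1 is a compositional, high-order version of that idea, and its first half is a feedback refinement property [13].

Several tools are borrowed. The schedules in Sec. V are the splitting methods of Yoshida and Suzuki [14]–[16], which play a similar role in quantum lattice simulation [17]. Thm. 4 pipelines waveform relaxation [18]. Lemma 1 is a standard perturbation argument (cf. [19]), and the converse in Thm. 2 is close in spirit to [20]. The negative results use the wrapping effect [21], the locality argument of distributed computing [22], and fooling sets [23]. Communication bounds for distributed quantum simulation appear in [24].

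## II. Symbolic Networks

### A. Preliminaries

All norms are supremum norms. Let $I$ be finite or countable. Component $i\in I$ has a state $x_i\in\mathbb R^{n_i}$, an input in a nonempty compact set $U_i\subseteq[-1,1]^{m_i}$, and a set of neighbors $\mathcal N(i)\subseteq I\setminus\{i\}$. We write $w_i=(x_j)_{j\in\mathcal N(i)}$ and assume that one integer $d$ bounds all $m_i$ and all $n_i+\dim w_i$.

Let $X$ be the space of bounded families $(x_i)_{i\in I}$, let $B_r$ be its closed ball of radius $r$ about $0$, and let $U=\prod_iU_i$. A *sampled system* is a possibly partial map $\Phi:X\times U\to X$. Its trajectory from $x$ under $\mu=(u_k)_{k\ge0}$ is denoted by $\xi_k(x,\mu)$.

### B. Networks of Finite Models

**Definition 1.** A *local model with $K\ge1$ rounds* for component $i$ consists of

- finite sets $Q_i$ and $\hat U_i\subseteq U_i$;
- an output map $H_i:Q_i\to\mathbb R^{n_i}$ and an initialization $\pi_i:\mathbb R^{n_i}\to Q_i$;
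- a rounding $\rho_i:U_i\to\hat U_i$ that fixes the points of $\hat U_i$;
- transition maps $\Delta_i^\ell:Q_i\times\hat U_i\times\prod_{j\in\mathcal N(i)}Q_j\to2^{Q_i}\setminus\{\emptyset\}$ for $\ell=1,\dots,K$.

Its *size* is $K|Q_i|$, the number of states with the round counter included.

We drop the index $i$ for products over $I$. The *composition* has a transition $q'\in\Delta(q,\hat u)$ if there are $q=q^0,\dots,q^K=q'$ with

$$q_i^\ell\in\Delta_i^\ell\big(q_i^{\ell-1},\hat u_i,(q_j^{\ell-1})_{j\in\mathcal N(i)}\big)\quad\text{for all }i,\ell .$$

For $K=1$ this is the rule by which [1] composes its abstractions.

## III. Approximate Bisimulation

**Definition 2.** A composition is an *$\varepsilon$-model of $\Phi$ on $B_R$* if there is a relation $\mathcal R\subseteq X\times Q$ that contains $(x,\pi(x))$ for all $x\in B_R$ and such that every $(x,q)\in\mathcal R$ satisfies

(a) $\|x-H(q)\|\le\varepsilon$;

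(b) $(\Phi(x,u),q')\in\mathcal R$ for all $u\in U$ and all $q'\in\Delta(q,\rho(u))$.

Since $\rho$ fixes $\hat U$, condition (b) matches inputs in both directions. Thus $\mathcal R$ is a disturbance bisimulation [1, Def. 1] of the closed network, with distance measured through $H$. In addition, the input matching is local and does not depend on the state.

Equivalently, for all $x\in B_R$ and all $\mu$, every *run* $q_0=\pi(x)$, $q_{k+1}\in\Delta(q_k,\rho(u_k))$ satisfies $\|H(q_k)-\xi_k(x,\mu)\|\le\varepsilon$ for all $k$. To recover $\mathcal R$, collect the pairs $(\xi_k(x,\mu),q_k)$.

The relation in [1, Thm. 1] is a product of local relations. This requirement excludes some stable networks.

**Proposition 1.** *Sample the network $\dot x_1=-x_1+ax_2$, $\dot x_2=-ax_1-x_2$ with period $\tau$. Suppose that $g:=e^{-\tau}(|\cos a\tau|+|\sin a\tau|)>1$, as holds for $a>1$ and small $\tau$. Then no $\varepsilon$-model on $B_1$, for any $\varepsilon$, has a relation of the form $\{(x,q):(x_i,q_i)\in\mathcal R_i,\ i=1,2\}$.*

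*Proof.* Let $D_i(q)=\{x_i:(x_i,q_i)\in\mathcal R_i\}$. Since $Q$ is finite, there is $q\in\pi(B_1)$ with $l(q):=\operatorname{diam}D_1(q)+\operatorname{diam}D_2(q)>0$. The map $\Phi$ is $e^{-\tau}$ times a rotation by $a\tau$. By (b), it sends $D_1(q)\times D_2(q)$ into $D_1(q')\times D_2(q')$ for each successor $q'$. Hence $l(q')\ge g\,l(q)$. Iterating contradicts the bound $l\le4\varepsilon$ given by (a). ∎

## IV. Control Systems

### A. Preliminaries

We study the network

$$\dot x_i=f_i(x_i,u_i,w_i),\qquad i\in I,$$

written $\dot x=F(x,u)$ on $X$. Inputs are constant on sampling intervals of an arbitrary length $\tau>0$. The flow under a constant input is $\varphi_t(x,u)$, and $\Phi=\varphi_\tau$.

**Definition 3.** The network has *order* $p\ge1$ if for every $r>0$ there is $L>0$ such that, for all $i$, all $u_i\in U_i$ and $\|(x_i,w_i)\|\le r+3$:

- the partial derivatives of $f_i$ in $(x_i,w_i)$ of orders $0,\dots,p-1$ are bounded by $L$ and are $L$-Lipschitz in $(x_i,w_i)$;
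- $f_i$ is $L$-Lipschitz in $u_i$.

It is *smooth* if it has every order. It is *analytic* if it has order one and, for every $r$, there are $r_0\in(0,1]$ and $L_0$ such that each $f_i(\cdot,u_i,\cdot)$ extends holomorphically, with norm at most $L_0$, to the polydisc of radius $r_0$ about each of these points.

Order one is assumed throughout. For a finite network it means local Lipschitz continuity.

### B. Incremental Stability

We use a sampled version, on bounded sets, of the notion in [25].

**Definition 4.** The network is *bounded* if for every $R$ there is $b(R)$ such that all continuous trajectories from $B_R$ exist and stay in $B_{b(R)}$ for all time.

A bounded network is *incrementally stable* if for all $R,\varepsilon>0$ there are $\delta>0$ and $k_0$ such that, for all $x,y\in B_R$ and all $\mu$,

$$\|\xi_k(x,\mu)-\xi_k(y,\mu)\|\le\varepsilon\quad\text{whenever }\|x-y\|\le\delta\text{ or }k\ge k_0 .$$

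It is *exponentially stable* if for every $R$ there are $\kappa\ge1$ and $\lambda>0$ such that the left side is always at most $\kappa e^{-\lambda k\tau}\|x-y\|$.

For a bounded network and a radius $R$, we set $R'=b(R)+1$ and $r=b(R')$. We take $L$ for this $r$, and $\kappa,\lambda$ for the radius $R'$.

**Lemma 1.** *Let the network be incrementally stable and $0<\varepsilon\le1$. There is $\nu>0$ with the following property. Let $x\in B_R$, let $\mu=(u_k)$, and let $(y_k)$ satisfy $\|y_0-x\|\le\nu\tau$ and*

$$\|y_{k+1}-\Phi(y_k,u_k)\|\le\nu\tau\quad\text{whenever }y_0,\dots,y_k\in B_{R'}.$$

*Then $\|y_k-\xi_k(x,\mu)\|\le\varepsilon$ for all $k$. Under exponential stability one can take $\nu=\varepsilon/C_1$, where $C_1=4\kappa Te^{LT}$ and $T=\tau\lceil\ln(2\kappa)/(\lambda\tau)\rceil$.*

*Proof.* Choose $\delta\le\varepsilon/2$ and $k_0\ge1$ such that trajectories from $\delta$-close points of $B_{R'}$ are always $\varepsilon/2$-close and are $\delta/2$-close at step $k_0$. Put $T=k_0\tau$ and $\nu=\delta/(2Te^{LT})$. In the exponential case, $\delta=\varepsilon/(2\kappa)$ and the stated $T$ will do.

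We show by induction that $\|y_k-\xi_k\|\le\varepsilon$, and that this distance is at most $\delta$ when $k_0$ divides $k$. The case $k=0$ is clear. If the claim holds up to $k$, then $y_0,\dots,y_k\in B_{R'}$.

Let $m\le k$ be the last multiple of $k_0$, and let $(z_l)_{l\ge m}$ be the exact trajectory with $z_m=y_m$. All flows involved stay in $B_r$, so one period expands their distances by at most $e^{L\tau}$. Thus $\|y_{k+1}-z_{k+1}\|\le\nu Te^{LT}=\delta/2$. Also, $\|z_{k+1}-\xi_{k+1}\|$ is at most $\varepsilon/2$, and at most $\delta/2$ if $k+1=m+k_0$. This proves the claim for $k+1$. ∎

## V. Symbolic Models from Splitting Schedules

In this section $r>0$ is arbitrary, and neither boundedness nor stability is assumed. As in [1], a component moves while its neighbors are frozen, and is then rounded to a grid. Here the components take turns, sometimes moving backward in time, so that the errors caused by freezing cancel to high order. No intermediate value has to be stored, which keeps the state sets small.

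### A. Schedules

Fix a partition of $I$ into classes $I_1,\dots,I_\chi$ such that no component has a neighbor in its own class. One can take $\chi\le2d$: every finite subgraph has average degree below $2d$, so greedy coloring and compactness apply.

For $J\subseteq I$, $t\in\mathbb R$ and a fixed input $u$, define $G^J_t(x)$ as follows. Each $x_i$ with $i\in J$ is replaced by $\zeta(t)$, where $\dot\zeta=f_i(\zeta,u_i,w_i)$, $\zeta(0)=x_i$, and $w_i$ is frozen at its value in $x$. The other components are unchanged. If $J$ is one of the classes, $G_t^J$ is the flow of the field that equals $F$ on $J$ and vanishes elsewhere. These $\chi$ fields sum to $F$.

A *schedule* $((J_1,c_1),\dots,(J_s,c_s))$ defines a *sweep*

$$\Psi_h=G^{J_s}_{c_sh}\circ\dots\circ G^{J_1}_{c_1h}.$$

We use the following schedules.

- $\sigma_1=((I,1))$.
- $\sigma_2$ visits $I_1,\dots,I_\chi,I_\chi,\dots,I_1$, each with coefficient $1/2$.
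- For even $p$, $\sigma_{p+2}$ consists of three copies of $\sigma_p$ with coefficients multiplied by $a_p$, $1-2a_p$ and $a_p$, where $a_p=(2-2^{1/(p+1)})^{-1}$.
- For odd $p\ge3$, $\sigma_p=\sigma_{p+1}$.

Since $2a_p+|1-2a_p|\le5$, both $s$ and $\sum_\ell|c_\ell|$ are at most

$$\Lambda:=\chi3^p .$$

We need one classical fact [14], [15], [16, Sec. II.4–II.5]. *For even $p$ and smooth vector fields $F^1,\dots,F^\chi$ on an open subset of a Euclidean space, the composition of their flows according to $\sigma_p$ has the same Taylor expansion at $h=0$, up to degree $p$, as the time-$h$ flow of their sum.*

**Lemma 2.** *Let the network have order $p$. There is $A\ge L$, depending only on $L$ and $d$, such that the sweep of $\sigma_p$ satisfies*

$$\|\Psi_h(x)-\varphi_h(x,u)\|\le\theta^{p+1},\qquad\theta:=A\Lambda h,$$

*whenever $x\in B_{r+1}$, $u\in U$ and $0<\theta<1$. For an analytic network, $A=\max\{L,2L_0/r_0\}$ works for all $p$, with $L$ the constant for order one.*

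*Proof.* Suppose first that the field is holomorphic and bounded by $L_0$ on the polydisc of radius $r_0$ about $x$. Let $h$ be complex with $|h|<h_0:=r_0/(2L_0\Lambda)$. The Picard iterates for $\varphi_h$, and for the successive steps of $\Psi_h$, stay within $r_0/2$ of $x$. There the field is Lipschitz by Cauchy's estimate, so the iterates converge uniformly. Each coordinate of $\Psi_h(x)-\varphi_h(x,u)$ is therefore holomorphic in $h$ and bounded by $r_0$.

Each coordinate also vanishes to order $p+1$ at $h=0$. For $p=1$, both maps have derivative $F(x,u)$. For $p\ge2$ this is the fact above. It applies to infinite $I$ because the Taylor coefficients of one coordinate, up to degree $p$, involve only finitely many components. The Schwarz lemma gives

$$\|\Psi_h(x)-\varphi_h(x,u)\|\le r_0\,(|h|/h_0)^{p+1}.\tag{1}$$

This proves the analytic case.

For order $p$, let $P$ be the componentwise Taylor polynomial of $F(\cdot,u)$ at $x$ of degree $p-1$. Put $L_0=Le^d$ and $A=3L_0$. Then $\|P\|\le L_0$ on the complex unit polydisc about $x$, and

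$$\|F(y,u)-P(y)\|\le L_0\|y-x\|^p$$

at its real points. By (1) with $r_0=1$, the sweep and the flow of $P$ differ by at most $(2\theta/3)^{p+1}$.

All paths involved, for $P$ and for $F$, have total duration at most $\Lambda h$ and stay within $\theta/3$ of $x$. By Gronwall's inequality, replacing $P$ by $F$ changes each of the sweep and the flow by at most

$$\Lambda h\,e^{L\Lambda h}L_0(\theta/3)^p\le2(\theta/3)^{p+1}.$$

The lemma follows because $2^{p+1}+4\le3^{p+1}$. ∎

### B. The Local Models

**Definition 5.** For a positive integer $M$, put

$$h=\tau/M,\qquad\theta=A\Lambda h,\qquad\eta=\theta^{p+1},\qquad\omega=\theta^p .$$

Call $M$ *admissible* if $\Lambda\theta\le1/10$. For admissible $M$, let $\hat S_M$ be the composition of the following local models.

The set $Q_i$ consists of the points of $(2\eta\mathbb Z)^{n_i}$ of norm at most $r+2$, and $H_i$ is the inclusion. The set $\hat U_i$ is a smallest $\omega$-net in $U_i$. Both $\pi_i$ and $\rho_i$ are nearest-point maps.

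The $K=sM$ rounds repeat $\sigma_p$ exactly $M$ times. In a round $(J,c)$, a component outside $J$ keeps its state. A component $i\in J$ computes $\zeta=G^J_{ch}(q)_i$ with input $\hat u_i$ and moves to any point of

$$\{q_i'\in Q_i:\|q_i'-\zeta\|\le9\eta\}\cup\{\pi_i(\zeta)\}.$$

Apart from shared constants and its class, the model of component $i$ depends only on $f_i$ and $U_i$. For $p=M=1$ it is the abstraction of [1] on a bounded grid, with a larger rounding radius.

**Theorem 1.** *Let the network have order $p$, let $M$ be admissible, and put $\nu_M=11A\Lambda^2e^{A\tau}\theta^p$. Suppose that $\varphi_t(x,u)\in B_r$ for $0\le t\le\tau$.*

*(a) If $\|x'-\Phi(x,u)\|\le\eta$, then $\pi(x')\in\Delta(\pi(x),\rho(u))$.*

*(b) If $x\in Q$ and $\nu_M\tau\le1$, then every $q'\in\Delta(x,\rho(u))$ satisfies $\|q'-\Phi(x,u)\|\le\nu_M\tau$.*

*Proof.* Admissibility gives $\theta\le1/30$ and $10\Lambda\eta\le1/30$. The map $\pi$ moves points of $B_{r+3/2}$ by at most $\eta$. Write $G_\ell=G^{J_\ell}_{c_\ell h}$, with input $\rho(u)$. On $B_{r+2}$ this map moves points by at most $A|c_\ell|h$ and, by Gronwall's inequality, has Lipschitz constant $e^{A|c_\ell|h}$.

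For $y\in B_{r+1}$, put $y^0=y$ and $y^\ell=G_\ell(y^{\ell-1})$. These points lie within $\theta$ of $y$. Rounding the input changes the time-$h$ flow by at most $Ahe^{Ah}\omega\le\eta$. Together with Lemma 2, this gives

$$\|y^s-\varphi_h(y,u)\|\le2\eta.\tag{2}$$

(a) Let $y\in B_r$ and $\|y'-\varphi_h(y,u)\|\le\eta$. We show that $s$ rounds can lead from $\pi(y)$ to $\pi(y')$.

Put $z_i^\ell=y_i'$ if $i$ belongs to none of $J_{\ell+1},\dots,J_s$, and $z_i^\ell=y_i^\ell$ otherwise. Then $z^0=y$, $z^s=y'$, and $\|z^\ell-y^\ell\|\le3\eta$ by (2). Hence $q^\ell:=\pi(z^\ell)$ is within $4\eta$ of $y^\ell$. If $i\notin J_\ell$, then $q_i^\ell=q_i^{\ell-1}$. If $i\in J_\ell$, then

$$\|q_i^\ell-G_\ell(q^{\ell-1})_i\|\le4\eta+4e^\theta\eta\le9\eta .$$

So all these moves are allowed. Apply this to consecutive points of the list $x,\varphi_h(x,u),\dots,\varphi_{(M-1)h}(x,u),x'$.

(b) Let $q^0,\dots,q^s$ be any execution of one sweep from $q^0=y\in B_{r+1}$. By induction on $\ell$, all points involved lie in $B_{r+3/2}$, and

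$$\|q^\ell-y^\ell\|\le e^{A|c_\ell|h}\|q^{\ell-1}-y^{\ell-1}\|+9\eta .$$

Indeed, this recursion keeps the distance below $9\ell e^\theta\eta\le10\Lambda\eta$. By (2), $\|q^s-\varphi_h(y,u)\|\le11\Lambda\eta$.

Let $e_j$ be the distance between $\varphi_{jh}(x,u)$ and the abstract state after $j$ sweeps. As long as $e_j\le1$, that state lies in $B_{r+1}$, so $e_{j+1}\le e^{Ah}e_j+11\Lambda\eta$. Since $e_0=0$, induction gives $e_j\le11\Lambda\eta je^{Ajh}\le\nu_M\tau\le1$ for all $j\le M$. ∎

## VI. Compositional Abstraction

From now on, a model intended for $B_R$ is built with $r=b(R')$.

### A. An Exact Condition

**Theorem 2.** *For a bounded network of order $p\ge1$ and any $\tau>0$, the following are equivalent.*

*(i) The network is incrementally stable.*

*(ii) For all $R\ge1$ and $\varepsilon>0$, $\hat S_M$ is an $\varepsilon$-model on $B_R$ for all sufficiently large $M$.*

*(iii) For all $R\ge1$ and $\varepsilon>0$, $\hat S_M$ is an $\varepsilon$-model on $B_R$ for some admissible $M$.*

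*Proof.* (i)⇒(ii). We have $\|\pi(x)-x\|\le\eta\le\nu_M\tau$ on $B_R$, and $\nu_M\to0$ as $M\to\infty$. By Thm. 1(b), every run satisfies the hypothesis of Lemma 1 once $M$ is large.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Fix $R\ge1$ and $\varepsilon<1/2$, and take $M$ from (iii). The point with all coordinates equal to $\eta$ lies in $B_R$ at distance $\eta$ from $Q$, so $\eta\le\varepsilon$. We claim that, for $x\in B_R$,

$$y_0=x,\quad\|y_{k+1}-\Phi(y_k,u_k)\|\le\eta\ \ \forall k\quad\Longrightarrow\quad\|y_k-\xi_k(x,\mu)\|\le2\varepsilon\ \ \forall k.\tag{3}$$

If the conclusion holds up to $k$, then $y_0,\dots,y_k\in B_{R'}$. By Thm. 1(a), $\pi(y_0),\dots,\pi(y_{k+1})$ begins a run. Thus $\|y_{k+1}-\xi_{k+1}(x,\mu)\|\le\eta+\varepsilon$, which proves (3).

Let $x,y\in B_R$ with $\|x-y\|\le e^{-L\tau}\eta$. Applying (3) to $x,\xi_1(y,\mu),\xi_2(y,\mu),\dots$ shows that the trajectories from $x$ and $y$ stay $2\varepsilon$-close. Since $\varepsilon$ was arbitrary, the first requirement of Def. 4 holds.

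Use that requirement with tolerance $\eta$. It gives $k_0\ge1$ such that trajectories from $(2R/k_0)$-close points of $B_R$ stay $\eta$-close. For arbitrary $x,y\in B_R$, put

$$z_k=x+\frac{\min\{k,k_0\}}{k_0}(y-x),\qquad y_k=\xi_k(z_k,\mu).$$

Then $\Phi(y_k,u_k)=\xi_{k+1}(z_k,\mu)$ is within $\eta$ of $y_{k+1}$. By (3), $\|\xi_k(y,\mu)-\xi_k(x,\mu)\|\le2\varepsilon$ for all $k\ge k_0$. ∎

**Remark 1.** The converse uses the tolerance to perturbations in Thm. 1(a). It is not a statement about all finite models: $\dot x=0$ has finite models of every precision. The implication (i)⇒(ii) and Thm. 3 remain true if one keeps only the successor $\pi_i(\zeta)$, which makes the models deterministic.

### B. Size of the Local Models

**Theorem 3.** *Let the network be exponentially stable, and fix $\tau$ and $R$. As $\varepsilon\to0$, it has $\varepsilon$-models on $B_R$ with the following bounds.*

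*(a) If it has order $p$, then*

$$|Q_i|=O\big(\varepsilon^{-n_i(1+1/p)}\big),\qquad K=O\big(\varepsilon^{-1/p}\big),\qquad|\hat U_i|=O(\varepsilon^{-m_i}).$$

*(b) If it is smooth, then $K|Q_i|\le\varepsilon^{-n_i-o(1)}$.*

*(c) If it is analytic, then $K|Q_i|\le\varepsilon^{-n_i}\exp O\big(\sqrt{\ln(1/\varepsilon)}\big)$.*

*The constants depend only on $\tau,r,d,\chi,\kappa,\lambda$, the bounds in Def. 3 and, in (a), on $p$.*

*Proof.* Put

$$\varepsilon_0=\frac{\varepsilon}{11AC_1e^{A\tau}},\qquad\theta_*=(\varepsilon_0/\Lambda^2)^{1/p},\qquad M=\lceil A\Lambda\tau/\theta_*\rceil .$$

Suppose that $\varepsilon\le1$ and

$$\theta_*\le\min\{1/(10\Lambda),\,A\Lambda\tau\}.\tag{4}$$

Then $\theta_*/2\le\theta\le\theta_*$, $M$ is admissible, and $\nu_M\le\varepsilon/C_1\le1/\tau$. By Thm. 1(b) and Lemma 1, $\hat S_M$ is an $\varepsilon$-model. Moreover,

$$|Q_i|\le\Big(2^{p+1}(r+3)(\Lambda^2/\varepsilon_0)^{1+1/p}\Big)^{n_i},\qquad K\le2A\Lambda^2\tau\,(\Lambda^2/\varepsilon_0)^{1/p},\tag{5}$$

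and $1/\omega\le2^p\Lambda^2/\varepsilon_0$.

For fixed $p$, (4) holds for small $\varepsilon$, which proves (a). Letting $p$ grow sufficiently slowly gives (b).

In (c), $A$ and $C_1$ can be taken independent of $p$. Put $t=\ln(1/\varepsilon_0)$ and $p=\lfloor\sqrt{t/2}\rfloor$. Then $\theta_*\le e^{-2p}$ while $\Lambda=\chi3^p$, so (4) holds for small $\varepsilon$. Each of $2^p$, $\Lambda$ and $\varepsilon_0^{-1/p}$ is $\exp O(\sqrt t)$, and (5) gives the bound. ∎

### C. Precision with a Given Number of Rounds

We now prescribe $K$. The error caused by not knowing the recent inputs of other components cannot be avoided, but it need not accumulate. In the next construction each component keeps a provisional path for the last period and corrects it one period later.

**Theorem 4.** *Let the network have order one and be exponentially stable. For $K\ge1$ put*

$$E=\frac{(L\tau)^{K+1}}{(K+1)!},\qquad\gamma=\frac{(2L\tau)^K}{K!},\qquad C_2=4+12C_1Le^{3L\tau}.$$

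*If $5\gamma e^{L\tau}\le1$ and $C_2E\le1$, there is a deterministic $C_2E$-model on $B_R$ with $K$ rounds. In particular:*

*(a) For fixed $\tau$, precision $\varepsilon$ is reached with $K=(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ rounds.*

*(b) If $b,\kappa,\lambda$ can be chosen independently of $\tau$, then as $\tau\to0$ one round gives precision $O(\tau^2)$, with $|Q_i|=O(\tau^{-4n_i-2m_i})$.*

*Proof.* *Construction.* Let $\tilde F(x,u)$ be $F$ evaluated at the coordinatewise projection of $x$ onto $B_r$. It is bounded by $L$ and $L$-Lipschitz on all of $X$. Add a dummy input $\bot$ with $\tilde F(x,\bot)=0$. For a path $y:[-\tau,\tau]\to X$, a previous input $v$ and a current input $u$, define

$$(\mathcal Ty)(t)=y(-\tau)+\int_{-\tau}^t\tilde F(y(t'),\bar u(t'))\,dt',\qquad(\Gamma y)(t)=y(\min\{t+\tau,\tau\}),$$

where $\bar u=v$ on $[-\tau,0)$ and $\bar u=u$ on $[0,\tau]$. Component $i$ of $\mathcal Ty$ depends only on $v_i$, $u_i$, and the paths of $i$ and its neighbors.

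A local state is a pair $(y_i,v_i)\in Y_i\times(\hat U_i\cup\{\bot\})$, with output $y_i(0)$. Here $Y_i$ is a finite net in the compact set of $L$-Lipschitz paths of norm at most $R'+1+2L\tau$. The initial state consists of the rounded constant path $x_i$ and $v_i=\bot$.

Each round before the last replaces $y$ by $\mathcal Ty$, rounded componentwise to the sets $Y_i$. The last round replaces $y$ by $\Gamma\mathcal Ty$, rounded in the same way, and stores the current input as $v$.

Consider a run from $x\in B_R$, and let $y^k$ be its path at step $k$. Let $\mathcal T_k$ use the unrounded inputs $u_{k-1},u_k$, with $u_{-1}=\bot$. The maps $\mathcal T$ and $\Gamma$ are Lipschitz in the path and the inputs. If $y^k(-\tau)\in B_{R'}$ and the nets have mesh at most $1/K$, all paths computed in that period lie in the compact sets above. Hence, for sufficiently fine $Y_i$ and $\hat U_i$, we have $\|y^0-x\|\le\gamma E$, and $e^k:=y^{k+1}-\Gamma\mathcal T_k^Ky^k$ satisfies

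$$\|e^k\|\le E,\qquad\|e^k(-\tau)\|\le\gamma E\qquad\text{whenever }y^k(-\tau)\in B_{R'}.\tag{6}$$

*Error within the window.* Let $z^k$ be the fixed point of $\mathcal T_k$ with $z^k(-\tau)=y^k(-\tau)$, and write $t_+=\max\{t,0\}$. Consider the bound

$$\|y^k(t)-z^k(t)\|\le4E+Lt_+,\qquad-\tau\le t\le\tau .\tag{7}$$

It holds for $k=0$. Assume that it holds for $k$ and that $y^k(-\tau)\in B_{R'}$. Applying $\mathcal T_k$ preserves the initial value and turns an error bound $g(t)$ into $L\int_{-\tau}^tg$. After $K$ applications,

$$\|(\mathcal T_k^Ky^k)(t)-z^k(t)\|\le4\gamma E+\frac{(Lt_+)^{K+1}}{(K+1)!}.\tag{8}$$

Put $\bar y_k=y^{k+1}(-\tau)$. By (6), and by (8) at $t=0$,

$$\|\bar y_k-z^k(0)\|\le5\gamma E.\tag{9}$$

On $[-\tau,0]$, the paths $z^{k+1}$ and $z^k(\cdot+\tau)$ solve the same equation. By (9) they differ by at most $5\gamma Ee^{L\tau}$. Also, $z^{k+1}$ is $L$-Lipschitz. Together with (6) and (8), this gives

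$$\|y^{k+1}(t)-z^{k+1}(t)\|\le E+(4\gamma E+E)+5\gamma Ee^{L\tau}+Lt_+\le4E+Lt_+ .$$

So (7) holds for $k+1$.

*Error for all time.* We have $y^0(-\tau)\in B_{R'}$ and $z^0(0)=y^0(-\tau)$, so (9) gives $\|\bar y_0-x\|\le6\gamma E$. If $\bar y_0,\dots,\bar y_k\in B_{R'}$, then $z^{k+1}(0)=\Phi(\bar y_k,u_k)$, and (9) gives

$$\|\bar y_{k+1}-\Phi(\bar y_k,u_k)\|\le5\gamma E .$$

Since $\gamma\le2L\tau e^{2L\tau}$, Lemma 1 applies with $\nu=12Le^{2L\tau}E$. It yields $\|\bar y_k-\xi_k(x,\mu)\|\le C_1\nu\le1$ for all $k$. Thus (7) always holds, and for $k\ge1$,

$$\|y^k(0)-\xi_k(x,\mu)\|\le4E+e^{L\tau}C_1\nu=C_2E .$$

For $k=0$ the error is at most $\gamma E$. This proves the main claim, and (a) follows from Stirling's formula.

*One round.* For $K=1$, the map $\Gamma\mathcal T$ preserves the class of paths that are affine on $[-\tau,0]$ and constant on $[0,\tau]$. We may therefore take $Y_i$ within this class. Such a path is given by its initial value, of norm at most $R'+L\tau$, and its increment, of norm at most $L\tau$.

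Round these two vectors toward zero on grids of mesh $\gamma E/2$ and $E/2$, respectively, and let $\hat U_i$ be an $E/2$-net. Input rounding changes $\mathcal Ty$ by at most $\gamma E/2$, so (6) holds. The initial value, the increment and the stored input take $O(\tau^{-3n_i})$, $O(\tau^{-n_i})$ and $O(\tau^{-2m_i})$ values. Finally, $C_2$ stays bounded as $\tau\to0$, which proves (b). ∎

## VII. Lower Bounds

The bounds in this section allow arbitrary state sets and transition maps in Def. 1.

### A. States and Rounds

**Theorem 5.** *(a) Every $\varepsilon$-model on $B_1$ has $|Q_i|\ge\varepsilon^{-n_i}$.*

*(b) Consider the chain $\dot x_0=-x_0+u_0$, $u_0\in[0,1]$, and $\dot x_j=-x_j+x_{j-1}/2$ for $j\ge1$. Every $\varepsilon$-model of it on $B_1$ with $K$ rounds satisfies*

$$\varepsilon\ge e^{-\tau}\frac{(\tau/2)^{K+1}}{(K+1)!}.$$

*Proof.* (a) The cubes of side $2\varepsilon$ centered at the points of $H_i(Q_i)$ cover $[-1,1]^{n_i}$.

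(b) Start from $x=0$ and compare the inputs $0$ and $1$. By induction on $\ell$, we can choose two executions that agree after round $\ell$ at all components $j\ge\ell$. Component $K$ then has the same output in both after one period. Its true values are $0$ and

$$\int_0^\tau e^{-t}\frac{(t/2)^K}{K!}\,dt\ge2e^{-\tau}\frac{(\tau/2)^{K+1}}{(K+1)!},$$

and they can differ by at most $2\varepsilon$. ∎

The chain is analytic and exponentially stable with $\kappa=1$ and $\lambda=1/2$. Hence the order $\tau^2$ in Thm. 4(b) is optimal, and so is the number of rounds in Thm. 4(a), including its leading constant. The exponent in Thm. 3(b) is optimal as well. Since $K\to\infty$ is necessary for the chain, the size bound cannot be improved to $O(\varepsilon^{-n_i})$.

### B. Finite Smoothness

Let $\mathcal C_p$ be the class of cascades

$$\dot x_1=-x_1,\qquad\dot x_2=-x_2+a(x_1),\qquad\dot x_3=-x_3+g(x_1,x_2),\qquad x_i\in\mathbb R^n,$$

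in which $a$, $g$ and their partial derivatives of order below $p$ are bounded by $1/2$ and are $1/2$-Lipschitz. All members have order $p$ with common constants. They are exponentially stable with $\kappa=1$, $\lambda=1/2$ and $b(R)=R+1$.

A *componentwise scheme of precision $\varepsilon$* fixes $K$, the sets $Q_i$ and the first local model. It chooses the second local model from $a$ alone and the third from $g$ alone, so that each composition is an $\varepsilon$-model on $B_1$. Both of our constructions are componentwise, as is that of [1].

**Theorem 6.** *There is $c=c(p,n,\tau)>0$ such that, for small $\varepsilon$, every componentwise scheme of precision $\varepsilon$ for $\mathcal C_p$ satisfies*

$$K\ln|Q_2|\ge c\,\varepsilon^{-1/(2p)},\qquad K|Q_2|\ge\frac{c\,\varepsilon^{-n-1/(2p)}}{\ln(1/\varepsilon)} .$$

*Proof.* We use only the first coordinates $s,y,z$ of $x_1,x_2,x_3$, and set the other coordinates of $a$ and $g$ to zero. Fix a nonzero smooth function $\beta$ supported in $(0,1)$ with $0\le\beta\le1$. For a positive integer $m$, put $w=(1-e^{-\tau})/m$ and

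$$\beta_j(s)=\beta\big((s-e^{-\tau})/w-j\big),\qquad0\le j<m .$$

For $\alpha\in\{-1,1\}^m$ define

$$Y_\alpha=w^{p+1}\sum_j\alpha_j\beta_j,\qquad a_\alpha(s)=Y_\alpha(s)-sY_\alpha'(s),\qquad g_\alpha(s,y)=w^p\sin(y/w)\sum_j\alpha_j\beta_j(s).$$

The $\beta_j$ have disjoint supports. So the derivatives of $a_\alpha$ and $g_\alpha$ up to order $p$ are bounded independently of $m$ and $\alpha$. After scaling $\beta$ down once, every pair $(a_\alpha,g_{\alpha'})$ defines a member of $\mathcal C_p$.

Start this member at $(s,y,z)=(1,0,0)$. Then $s(t)=e^{-t}$ and $y(t)=Y_\alpha(s(t))$, and $z(\tau)$ equals

$$z_{\alpha\alpha'}=\sum_j\alpha_j\alpha_j'\,b_j,\qquad b_j=e^{-\tau}w^p\int_{e^{-\tau}}^1\beta_j(s)\sin\big(w^p\beta_j(s)\big)\frac{ds}{s^2}.$$

Since $\sin t\ge t/2$ on $[0,1]$, we have $b_j\ge\frac12e^{-\tau}w^{2p+1}\int\beta^2$. If $\alpha$ and $\alpha'$ differ in at least $m/4$ places, it follows that

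$$z_{\alpha'\alpha'}-z_{\alpha\alpha'}\ge c_0m^{-2p},\tag{10}$$

with $c_0>0$ independent of $m$. Take the largest $m$ with $c_0m^{-2p}>2\varepsilon$.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of all words. A maximal set of words at pairwise distance at least $m/4$ therefore has at least $e^{m/8}$ elements.

Fix an execution of the first local model over one period. For each word $\alpha$ in this set, fix an accompanying execution of the local model of $a_\alpha$. Its states form an element of $Q_2^{K+1}$.

Suppose that two distinct words $\alpha,\alpha'$ give the same element. The local model of $g_{\alpha'}$ then has a common execution in the networks $(a_\alpha,g_{\alpha'})$ and $(a_{\alpha'},g_{\alpha'})$. Its final output would be within $\varepsilon$ of both $z_{\alpha\alpha'}$ and $z_{\alpha'\alpha'}$, contradicting (10).

Hence $(K+1)\ln|Q_2|\ge m/8$, which proves the first bound. The second follows from $|Q_2|\ge\varepsilon^{-n}$, because $t/\ln t$ increases for $t\ge e$. ∎

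By Thms. 3 and 6, the optimal size exponent on $\mathcal C_p$ lies between $n+1/(2p)$ and $n+(n+1)/p$. For $p=1$, the first bound of Thm. 6 is sharp up to a logarithm. Indeed, running the model of Thm. 4(b) with period $\tau/K$ gives $K=O(\varepsilon^{-1/2})$ and $\ln|Q_2|=O(\ln(1/\varepsilon))$.

## VIII. Decentralized Controllers

Thm. 1 allows controllers to be transferred in both directions, even without stability. A *decentralized controller* is a family $(\mathsf C_i)$ in which $\mathsf C_i$ chooses the input of component $i$ from the history of its own sampled states. It *enforces* a set of sequences if every finite closed-loop sequence can be continued and every infinite one lies in that set.

Let $\Omega$ be a set of sequences in $B_R$, and let $X_0\subseteq B_R$. Suppose only that trajectories from $B_R$ stay in some ball $B_r$ for one period. Build $\hat S_M$ for this $r$, with $M$ admissible and $\nu_M\tau\le1$. Let $\hat\Omega$ consist of the sequences whose closed $\eta$-neighborhood lies in $\Omega$.

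**Corollary 1.** *(a) If $(\hat{\mathsf C}_i)$ enforces $\hat\Omega$ on $\hat S_M$ from $\pi(X_0)$, then $(\hat{\mathsf C}_i\circ\pi_i)$ enforces $\Omega$ on the sampled network from $X_0$.*

*(b) Suppose that $(\mathsf C_i)$ enforces $\hat\Omega$ on the sampled network from $X_0$ even when the initial state and every transition are perturbed by up to $\nu_M\tau$. Then $(\rho_i\circ\mathsf C_i)$ enforces $\hat\Omega$ on $\hat S_M$ from $\pi(X_0)$.*

*Proof.* (a) By induction and Thm. 1(a), the quantized states form a closed-loop run and lie within $\eta$ of the true states. Each prefix of this run extends to an element of $\hat\Omega$. This keeps the true state in $B_R$ and allows the next induction step. The full run lies in $\hat\Omega$, so the trajectory lies in $\Omega$.

(b) By induction and Thm. 1(b), every closed-loop run of $\hat S_M$ is one of the perturbed sequences. In particular it stays in $B_R$, as the induction requires. ∎

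The refinement in (a) needs no communication and no online copy of the model. As in [1], one may synthesize each $\hat{\mathsf C}_i$ against adversarial neighbors. This is sound but can be conservative, and (b) makes no claim about it.

## IX. An Example

For $a>0$, consider

$$\dot x_j=-2x_j+\sin x_j+a(x_{j+1}-x_{j-1})+u_j,\qquad|u_j|\le1,$$

on a ring of any length $N\ge3$ or on $\mathbb Z$. Near the origin, the static gain from the neighbors to a component is $2a$. The small-gain condition of [1] therefore fails for $a>1/2$.

The difference of two trajectories with the same input satisfies $\dot e_j=-g_j(t)e_j+a(e_{j+1}-e_{j-1})$ with $g_j\ge1$. Fix $i$ and put

$$v_j=\big(1+\tfrac1{2a}\big)^{-\operatorname{dist}(i,j)},\qquad W=\sum_jv_je_j^2 .$$

Then $\sum_jv_j\le4a+1$ and $|v_j-v_{j+1}|\le\min\{v_j,v_{j+1}\}/(2a)$. Hence

$$\dot W\le-2W+2a\sum_j(v_j-v_{j+1})e_je_{j+1}\le-W .$$

Since $i$ was arbitrary, $\|e(t)\|\le\sqrt{4a+1}\,e^{-t/2}\|e(0)\|$. The same computation with $x$ in place of $e$ gives $\dot W\le-W/2+2(4a+1)$, so we may take $b(R)=\sqrt{4a+1}\,\max\{R,2\}$.

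The network is thus analytic and exponentially stable, with constants independent of $N$ and $\tau$. For every $a$ and $\tau$, Thm. 3 gives local models of size $\varepsilon^{-1}\exp O(\sqrt{\ln(1/\varepsilon)})$, uniformly in $N$. With one round, Thm. 4 gives precision $O(\tau^2)$ as $\tau\to0$.

## X. Conclusion

For locally Lipschitz networks with bounded in-degree and bounded trajectories, incremental stability of the network is enough for compositional abstraction at any sampling period. Under exponential stability, we determined the optimal worst-case number of rounds and, for smooth networks, the optimal size exponent. These optima are attained by different constructions, and we have not optimized the constants. The exact size exponent for finite smoothness remains open, as does the joint trade-off between rounds and states.
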